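# The resolution limit of quantum state learning with approximate unitary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho, Oh, and Kim recently showed that approximate unitary 3-designs can lose the learning guarantees of exact designs on states of exponentially large rank. We determine, up to universal constants, where this loss begins. For designs of order $t\ge3$ and relative error $\epsilon_{\rm des}\le10^{-4}$, the threshold is $R=t^2/\epsilon_{\rm des}$, independently of the number of qubits. In dimension at least $64R$, we construct designs that give identical statistics, in every one of their bases, on two orthogonal states of rank $O(R)$. At fixed order and inverse-polynomial error, they have logarithmic depth on a line. Conversely, every design retains Fisher information $\Omega(\|X\|_2^2)$ in each direction $X$ of effective rank at most $R/128$. We deduce that any classification task solvable with $N\le cR$ single-shot Haar-random measurements is solvable with $O(N\log 2N)$ measurements from any such design, where $c$ is a universal constant. The range of $N$ and the logarithmic overhead are both optimal in order. We also obtain matching thresholds for tomography, mixed-state metrology, and unbiased shadow estimation, and the worst-case error floor of every observable. The positive results concern sample complexity: their estimators use knowledge of the ensemble and need not be computationally efficient.

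## I. INTRODUCTION

A randomized measurement of an unknown state $\rho$ draws a unitary $U$ from an ensemble $\mathcal E$, measures $U\rho U^\dagger$ in the computational basis, and stores the record $(U,b)$. For Haar-random $U$, such records support observable estimation [2], tomography, and multiparameter metrology [5]. Since Haar-random unitaries are expensive, one replaces them by a design. An ensemble is an *$\epsilon_{\rm des}$-approximate unitary $t$-design* if

$$(1-\epsilon_{\rm des})\Phi^{(t)}_{\rm H}\preceq\Phi^{(t)}_{\mathcal E}\preceq(1+\epsilon_{\rm des})\Phi^{(t)}_{\rm H}.\tag{1}$$

Here $\Phi^{(t)}_{\mathcal E}(A)=\mathbb E_{U\sim\mathcal E}[U^{\otimes t}AU^{\dagger\otimes t}]$, the subscript H denotes the Haar measure, and $\preceq$ is the completely positive order. Such designs exist on a line, without ancillas, at depth $O(t\,\mathrm{polylog}(t)\log(n/\epsilon_{\rm des}))$ [3,4].

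Cho, Oh, and Kim [1] asked whether Eq. (1) is enough to inherit the learning guarantees of exact designs. They found 3-designs with exponentially small error that need arbitrarily many samples to distinguish $I/d$ from $(I+P)/d$, where $P$ is a Pauli operator. They therefore based their positive results on the structure of a particular two-layer Clifford circuit.

Their example leaves the extent of the failure open. Its states have rank at least $d/2$, and even Haar-random measurements need $\Omega(d)$ samples to distinguish them. The ensemble has order three and uses Haar-random unitaries of dimension $d/2$. One could thus hope that the failure disappears for efficiently solvable tasks, for shallow circuits, or at higher order.

We show that all three questions are settled by one number, which we call the *resolution* of the design:

$$R=\frac{t^2}{\epsilon_{\rm des}}.\tag{2}$$

A shallow design can lose a qubit completely when $\log_2R+O(1)$ other qubits are maximally mixed. A task that takes $O(R)$ Haar records then becomes impossible. In the other direction, every design nearly matches Haar measurements on all classification tasks that take at most a small constant times $R$ Haar records.

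**Conventions.** We set $d=2^n$ and assume $t\ge3$ and $0<\epsilon_{\rm des}\le10^{-4}$ in all statements. The word *design* means an ensemble satisfying Eq. (1) with these parameters. Each record uses a fresh independent unitary and one shot, and the learner knows the ensemble. We write $\|\cdot\|_p$ for Schatten norms and $O_0$ for the traceless part of $O$. The effective rank of $X\ne0$ is $r_{\rm eff}(X)=\|X\|_1^2/\|X\|_2^2\le\operatorname{rank}X$. Constants are universal unless a dependence is shown, and we have not optimized them.

## II. RESULTS

### A. Limitations and guarantees of the design condition

Let $D$ be the power of two with $4R\le D<8R$.

**Theorem 1 (Blind designs).** *Suppose $d\ge64R$.*

*(a) There is a design, implemented on a line without ancillas in depth $O(t\,\mathrm{polylog}(t)\log(n/\epsilon_{\rm des}))$, with the following property. Let the input be $I_{4D}/(4D)\otimes\sigma$, with $\sigma$ arbitrary. For every $U$ in the ensemble, the outcome distribution depends only on the state obtained from $\sigma$ by discarding its first qubit. For $t=3$, the circuits can be chosen to be Clifford.*

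*(b) There is a design for which each of the $d/D$ orthogonal states $|x\rangle\langle x|\otimes I_D/D$ gives exactly uniform outcomes, for every $U$ in the ensemble.*

Both statements hold basis by basis. Reusing bases, or choosing adaptively among them, therefore does not help. Part (a) hides a qubit with a shallow circuit. Part (b) makes no claim about depth, but hides all except $\log_2R+O(1)$ of the $n$ classical bits that the system can store.

The circuit in part (a) places a quantum one-time pad between two overlapping designs. Two qubits serve as the key and are then measured in the conjugate basis, which erases it. When the first design acts on a maximally mixed register, the key is uniform and independent of everything else, so the padded qubit is lost. Inserting the pad nevertheless preserves the usual bound on the error of two overlapping designs.

We next show that these examples are extremal. Let $\nu$ be the law of $(U,b)$ with $U\sim\mathcal E$ and $b$ uniform, and put $p_A=d\langle b|UAU^\dagger|b\rangle$. A record from $\rho$ has density $p_\rho$ with respect to $\nu$. Its Fisher information at $\rho$ in a traceless Hermitian direction $X$ is

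$$F_{\mathcal E}(X;\rho)=\mathbb E_\nu\!\left[\frac{p_X^2}{p_\rho}\right],\tag{3}$$

with $0/0=0$ and $x/0=\infty$ for $x>0$.

**Theorem 2 (Guaranteed resolution).** *Let $\mathcal E$ be any design and let $X\neq0$ be traceless and Hermitian.*

*(a) If $r_{\rm eff}(X)\le R/128$, then for every state $\rho$,*

$$F_{\mathcal E}(X;\rho)\ge\frac{\|X\|_2^2}{300}.\tag{4}$$

*(b) If $p_X=0$ almost surely, then $\|X\|_\infty\le10\|X\|_1/R$.*

Equation (4) has the scaling guaranteed by an exact 3-design. The difference of two states in Theorem 1(b) has $p_X=0$ and $r_{\rm eff}(X)=\|X\|_1/\|X\|_\infty<16R$. Both parts of Theorem 2 are thus sharp up to constants, simultaneously in $t$ and $\epsilon_{\rm des}$.

The linear statistics used in classical shadows prove Eq. (4) up to effective rank of order $1/\epsilon_{\rm des}$. The additional factor $t^2$ comes from polynomial statistics whose degree is matched to $X$.

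### B. Transfer of learning guarantees

Guarantees are usually moved from one ensemble to another task by task. Below the resolution limit, they can be moved without examining the task.

**Theorem 3 (Simulation of Haar measurements).** *There is a constant $c>0$ with the following property. Let an algorithm read $N$ Haar records of $\rho$ and return an element of a finite set, with output distribution $\mu_\rho$. Let $0<\eta<1$ and $N\le c\eta^2R$. For every design, there is an estimator $\hat\mu$ that reads*

$$T=O\!\left(\frac N\eta\log\frac{2N}{\eta}\right)$$

*records from that design and satisfies $\mathbb E\|\hat\mu-\mu_\rho\|_2^2\le\eta$ for every state $\rho$.*

There is no assumption on the rank of $\rho$ or on the size of the output set. A *classification task* assigns one of finitely many labels to each state in a promised set, and asks for that label with probability at least $2/3$. Taking $\eta=1/54$ and returning the largest entry of $\hat\mu$ transfers every such task in the stated range with $O(N\log2N)$ records.

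In particular, a classification task that takes polynomially many Haar records also takes polynomially many records from any 3-design with sufficiently small inverse-polynomial error. Logarithmic depth therefore suffices for all these tasks.

**Proposition 1 (Optimality of the transfer).**

*(a) If $d\ge64R$, there are two states that $600R$ Haar records distinguish with probability $2/3$, but that the design of Theorem 1(a) cannot distinguish.*

*(b) For every $d\ge2$ and $t$, there is an exact $t$-design $\mathcal E$ and a sequence of two-state tests, solvable with $N\to\infty$ Haar records, that require $\Omega_{\mathcal E}(N\log N)$ records from $\mathcal E$.*

### C. Applications

Table I lists the resulting thresholds. The proofs are in Appendix F.

| Guarantee | Holds for every design if | Fails for the design of Theorem 1(a) |
|---|---|---|
| Transfer of classification tasks that use $N$ Haar records | $N\le cR/54^2$ | at some $N\le600R$ |
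| Unbiased estimation with variance $O(\lVert O_0\rVert_2^2)$ | $d\le R/128$ | whenever $d\ge64R$ |
| Rank-$r$ tomography with $O(dr^2/\epsilon^2)$ records | $r\le R/2304$ | at some $r<32R$ |
| Learning states of stabilizer nullity $s$ | $2^s\le R/2304$ | at some $2^s<32R$ |
| Rank-$r$ metrology with the exact-design scaling | $r\le R/256$ | at some $r<32R$ |

**Table I.** Thresholds in terms of $R=t^2/\epsilon_{\rm des}$. The last column assumes $d\ge64R$. Each failure persists for any number of records.

#### 1. Observable estimation

With unlimited data, a learner knows $p_\rho$ and nothing more. The smallest worst-case error for $\operatorname{Tr}(O\rho)$ is then

$$\beta_{\mathcal E}(O)=\tfrac12\sup\{\operatorname{Tr}[O(\rho-\sigma)]:p_\rho=p_\sigma\text{ almost surely}\}.$$

This is also a lower bound on the worst-case bias of every estimator. Let $\Delta_k(O)$ be the mean of the $k$ largest eigenvalues of $O$ minus the mean of the $k$ smallest.

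**Corollary 1.** *Let $O$ be Hermitian.*

*(a) If $d\ge64R$, then the supremum over designs satisfies*

$$\tfrac1{16}\Delta_{\lceil R\rceil}(O)\le\sup_{\mathcal E}\beta_{\mathcal E}(O)\le11\,\Delta_{\lceil R\rceil}(O).$$

*(b) If $d\le R/128$, every design admits an unbiased single-record estimator of $\operatorname{Tr}(O\rho)$ with variance at most $602\|O_0\|_2^2$ for all $\rho$.*

For $\operatorname{rank}O\le R$, the floor in part (a) is $\Theta(\epsilon_{\rm des}\|O\|_1/t^2)$. For fidelity with a pure state it is $\Theta(\epsilon_{\rm des}/t^2)$. Hence no post-processing can improve the order of the fidelity bias in Ref. [3] for all approximate 3-designs. Parts (a) and (b) also locate the error at which Eq. (1) starts to imply the variance guarantee of Ref. [1], allowing any unbiased estimator: it is $\epsilon_{\rm des}=\Theta(t^2/d)$.

#### 2. Tomography and states with stabilizer structure

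**Corollary 2.** *Suppose $\rho$ has rank at most $r\le R/2304$ and is supported in one of $M$ known subspaces of dimension $d'$. For every design,*

$$T=O\!\left(\frac{r\,[d'r+\log(M/\delta)]}{\epsilon^2}\right)$$

*records suffice to learn $\rho$ to trace-norm error $\epsilon$ with probability $1-\delta$.*

For $M=1$, $d'=d$, and fixed $\delta$, this is $O(dr^2/\epsilon^2)$, the optimal rate for non-adaptive single-copy measurements [6]. Exponentially small design error is thus unnecessary for tomography at polynomial rank.

A state of stabilizer nullity $s$ has $n-s$ independent Pauli symmetries. It lies in one of $2^{O(n^2)}$ stabilizer codes of dimension $2^s$. For $2^s\le R/2304$, it can therefore be learned from $O(2^s(4^s+n^2)/\epsilon^2)$ records.

#### 3. Multiparameter quantum metrology

**Corollary 3.** *Let $\rho_\theta$ be a smooth model of rank $r\le R/256$, whose nonzero eigenvalues have ratio at most $\kappa$. For every design, the classical and quantum Fisher information matrices satisfy $I_{\rm C}\succeq I_{\rm Q}/(600r\kappa)$.*

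This is the scaling known for exact 3-designs [5] and for the two-layer Clifford circuit [1].

## III. DISCUSSION

The failure found in Ref. [1] begins at rank and sample size of order $t^2/\epsilon_{\rm des}$. Below that scale, the design condition alone gives the guarantees in Table I. Above it, even a shallow Clifford design can lose a qubit. Information beyond Eq. (1), such as the circuit structure used in Ref. [1], is then necessary.

Our estimators come from minimax and covering arguments, and we do not know when they can be made efficient. We have not treated errors above $10^{-4}$. Finally, Theorem 3 simulates algorithms that use each Haar basis once. It makes no claim about algorithms that reuse a basis.

## Appendix A: Related work

**Designs that lose information.** The closest result is Proposition 1 of Ref. [1], which treats $t=3$ and $\epsilon_{\rm des}>14/d$. At that order and unrestricted rank, its constant is better than ours. Theorem 1 covers every order, uses shallow circuits, and reduces the rank to the optimal scale. Random phase states [7] form additive-error state designs and are blind to diagonal states, but do not have small relative error. Our proof adapts the Gaussian comparison behind the gluing lemma of Ref. [3]. The new observation is that suitable gates inserted between the random layers act unitarily on the vectorized circuit. One such gate is the one-time pad of Ref. [8].

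**Guarantees from approximate designs.** Approximate 4-designs were used for state discrimination in Ref. [9]. Reference [10] proves rank-$r$ recovery from few measurement values for 4-designs of operator-norm accuracy $1/(16r^2)$, in a compressed-sensing model different from ours. References [3,11] bound the bias and variance of shadow estimators. For bounded $t$, Theorem 2 follows up to constants from the bounds of Ref. [3]; its new content is the dependence on $t$. Tomography with the specific two-layer Clifford ensemble is analyzed in Refs. [1,12,13].

**Fisher information.** Lower bounds from linear shadow statistics appear in Refs. [5,14]. Reference [15] studies sharp guarantees for exact projective designs as a function of their order. The earlier metrological guarantee for approximate designs, due to Du et al. and reviewed in Ref. [1], concerns pure states.

**Comparison of experiments.** The replacement argument in Theorem 3 is a squared-error version of tensorization for the less-noisy order, including comparison with an erasure channel [16–18]. Corollary 2 uses the testing method of Le Cam and Birgé [19].

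## Appendix B: Preliminaries

In the appendices we abbreviate $\varepsilon=\epsilon_{\rm des}$.

### 1. Haar and Gaussian matrices

For a random matrix $M$, let $\mathcal J(M)=\mathbb E(|M\rangle\!\rangle\langle\!\langle M|)^{\otimes t}$, where $|M\rangle\!\rangle$ is its vectorization. By the Choi correspondence, Eq. (1) is the same inequality for the operators $\mathcal J$.

The relation $\mathcal J(M)\preceq C\mathcal J(M')$ says that $\mathbb E|f(M)|^2\le C\,\mathbb E|f(M')|^2$ for every homogeneous polynomial $f$ of degree $t$ in the entries. In a product of independent random factors, we may therefore compare one factor at a time.

For $s\ge t$, put $\gamma_\pm(s)=\prod_{j=1}^{t-1}(1\pm j/s)$. For a Young diagram $\lambda$ with $t$ boxes, put $\gamma_\lambda(s)=\prod_{(i,j)\in\lambda}(1+(j-i)/s)$. The $k$th box in reading order has $|j-i|\le k-1$, so $\gamma_-(s)\le\gamma_\lambda(s)\le\gamma_+(s)$.

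**Fact 1 (Schur–Weyl duality; see [20]).** *Let $U_s$ be Haar random in $\mathrm U(s)$, and let $G_s$ be an $s\times s$ matrix of independent complex Gaussians of variance $1/s$. Both $\mathcal J(U_s)$ and $\mathcal J(G_s)$ are supported on*

$$\mathrm{Sym}^t(\mathbb C^s\otimes\mathbb C^s)=\bigoplus_\lambda V_\lambda\otimes V_\lambda .$$

*On the summand $\lambda$, their eigenvalues are $t!s^{-t}/\gamma_\lambda(s)$ and $t!s^{-t}$, respectively. Moreover, $\sum_{\tau\in S_t}s^{\mathrm{cyc}(\tau)-t}\tau$ acts as $\gamma_\lambda(s)$ on the irreducible representation $\lambda$ of $S_t$.*

Consequently,

$$\gamma_-(s)\mathcal J(U_s)\preceq\mathcal J(G_s)\preceq\gamma_+(s)\mathcal J(U_s).\tag{B1}$$

Equation (B1) also holds, with the same constants, for direct sums of any number of independent copies of $U_s$ and of $G_s$. To see this, split $f$ into parts with fixed degree $k_x$ in each block $x$. Invariance under blockwise phases makes these parts orthogonal under both laws. For each part, apply Eq. (B1) at order $k_x$ to block $x$. Since $\sum_xk_x=t$, the products of the resulting factors lie between $\gamma_-(s)$ and $\gamma_+(s)$.

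### 2. Moments of measurement records

Let $z\in\mathbb C^d$ be a standard complex Gaussian vector. Under the expectation $\mathbb E_G$, the symbol $p_A$ means $\langle z|A|z\rangle$. Put $c_k=\prod_{j=1}^{k-1}(1+j/d)^{-1}$.

**Lemma 1.** *Let $A_i\succeq0$, and let $f$ be a homogeneous polynomial of degree $k\le t$ in the variables $p_{A_i}$, with nonnegative coefficients. For every design,*

$$(1-\varepsilon)c_k\mathbb E_Gf\le\mathbb E_\nu f\le(1+\varepsilon)c_k\mathbb E_Gf.$$

*Proof.* It suffices to treat a monomial. Apply Eq. (1) to $A_1\otimes\dots\otimes A_k\otimes I^{\otimes(t-k)}$, evaluate on $|b\rangle^{\otimes t}$, and average over $b$. The Haar value is $c_k\mathbb E_Gf$, because $z/\|z\|$ is uniform and independent of $\|z\|$, and $\mathbb E\|z\|^{2k}=d^k/c_k$. ∎

Wick's formula writes $\mathbb E_G\prod_{i=1}^kp_{A_i}$ as a sum over $S_k$ of products of traces along cycles. For states $\rho_i$ and traceless Hermitian $X$, it gives

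$$\mathbb E_G\prod_{i=1}^kp_{\rho_i}\le k!,\qquad|\mathbb E_G\,p_X^k|\le k!\,\|X\|_2^k.\tag{B2}$$

If a state $\sigma$ has eigenvalues $\lambda_i$, then $p_\sigma=\sum_i\lambda_iE_i$ under $\mathbb E_G$, with independent unit exponential variables $E_i$. States with orthogonal supports give independent variables.

**Lemma 2.** *Let $u=p_\sigma$ for a state $\sigma$, and $M_k=\mathbb E_Gu^k$. For every integer $k\ge1$:*

*(i) $\operatorname{Var}_G(u^k)\ge k^2\|\sigma\|_2^2$.*

*(ii) $M_k\le\exp(k^2\|\sigma\|_2^2)$ if $k\|\sigma\|_2\le1/2$.*

*(iii) $M_k\le(1+k\|\sigma\|_\infty)M_{k-1}$.*

*Proof.* Integration by parts gives

$$\mathbb E_G[(E_i-1)u^k]=k\lambda_i\,\mathbb E_G[E_iu^{k-1}].\tag{B3}$$

Jensen's inequality for the probability measure weighted by $E_i$ gives $\mathbb E_G[E_iu^{k-1}]\ge(1+\lambda_i)^{k-1}\ge1$. The variables $E_i-1$ are centered and orthonormal, so Bessel's inequality proves (i).

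For (ii), use $u\le e^{u-1}$ and $e^{-x}/(1-x)\le e^{x^2}$ on $[0,1/2]$:

$$M_k\le\prod_i\frac{e^{-k\lambda_i}}{1-k\lambda_i}\le e^{k^2\|\sigma\|_2^2}.$$

Part (iii) is immediate for $k=1$. For $k\ge2$, Eq. (B3) gives

$$M_k-M_{k-1}=(k-1)\sum_i\lambda_i^2\,\mathbb E_G[E_iu^{k-2}]\le k\|\sigma\|_\infty M_{k-1}.\qquad∎$$

### 3. Statistical tools

For probability densities $p,p'$, we use

$$\mathrm{Hel}^2(p,p')=\tfrac12\int(\sqrt p-\sqrt{p'})^2\ge\tfrac14\int\frac{(p-p')^2}{p+p'}.\tag{B4}$$

**Fact 2 (Minimax [21]).** *Let $\mathcal X$ be compact, Hausdorff, and convex, and let $\mathcal Y$ be convex. If a real function $f(x,y)$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.*

**Fact 3 (Testing convex sets [19]).** *Suppose two convex sets of densities satisfy $\mathrm{Hel}^2(p,p')\ge h$ for every pair with one density from each set. There is a test between them, using $T$ independent samples, whose two worst-case error probabilities are at most $e^{-Th}$.*

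**Fact 4 (Low-rank packings).** *For $L\ge2$, a $\zeta$-separated set of complex $m\times m$ matrices of rank at most $k$ and norm at most $L\zeta$ has size $L^{O(mk)}$. Both separation and norm are in the Frobenius norm.*

Fact 4 follows from Lemma 3.1 of Ref. [22] by passing to real matrices and discretizing the norm.

## Appendix C: Proof of Theorem 1

### 1. Gaussian vectors of bounded Schmidt rank

**Lemma 3.** *Let $g_l\in\mathbb C^{d_1}$ and $h_l\in\mathbb C^{d_2}$, for $1\le l\le D$, be independent standard complex Gaussian vectors, with $d_1d_2=d^2$. Suppose that, for a fixed unitary $\mathcal V$,*

$$|M\rangle\!\rangle=d^{-1/2}\,\mathcal V\xi,\qquad\xi=D^{-1/2}\sum_{l=1}^Dg_l\otimes h_l .$$

*Then $\gamma_-(D)\mathcal J(G_d)\preceq\mathcal J(M)\preceq\gamma_+(D)\mathcal J(G_d)$.*

*Proof.* Apply Wick's formula separately to the $g_l$ and the $h_l$. A pair of permutations $(\pi,\pi')$ leaves one free index $l$ per cycle of $\pi^{-1}\pi'$. Writing $P_\pi$ for permutation operators, we get

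$$\mathbb E(\xi\xi^\dagger)^{\otimes t}=\sum_{\pi,\pi'}D^{\mathrm{cyc}(\pi^{-1}\pi')-t}P_\pi\otimes P_{\pi'}=t!\,\Pi_{\rm sym}(I\otimes\Omega),$$

where $\Omega=\sum_\tau D^{\mathrm{cyc}(\tau)-t}P_\tau$. By Fact 1, $I\otimes\Omega$ commutes with $\Pi_{\rm sym}$ and has spectrum in $[\gamma_-(D),\gamma_+(D)]$. Conjugation by $\mathcal V^{\otimes t}$ preserves the symmetric projector, and $\mathcal J(G_d)=t!d^{-t}\Pi_{\rm sym}$. ∎

Both circuits below have two random layers, made of Haar blocks of dimension at least $D$. We will check that replacing these blocks by Gaussian matrices produces a matrix $M$ as in Lemma 3. Apply Eq. (B1) to each layer, then Lemma 3, and then Eq. (B1) in dimension $d$. The circuit $U$ then satisfies

$$\vartheta\,\mathcal J(U_d)\preceq\mathcal J(U)\preceq\vartheta^{-1}\mathcal J(U_d),\qquad\vartheta=\Big(\frac{\gamma_-(D)}{\gamma_+(D)}\Big)^2\ge1-\frac{2t^2}{D}\ge1-\frac\varepsilon2.\tag{C1}$$

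Here we used $(1-x)/(1+x)\ge1-2x$ and $D\ge4R$.

### 2. Hiding a qubit

Divide the line into consecutive registers $\mathsf K,\mathsf B,\mathsf A$ of dimensions $4$, $D$, and $d_A=d/(4D)\ge2$. For $c\in\{0,1\}^2$, let $Q_c$ be the Pauli operator $X^{c_1}Z^{c_2}$ on the first qubit of $\mathsf A$. Define

$$U=(H^{\otimes2}_{\mathsf K}\otimes W_2)\Big(\sum_c|c\rangle\langle c|\otimes I_{\mathsf B}\otimes Q_c\Big)(W_1\otimes I_{\mathsf A}).\tag{C2}$$

Here $H$ is the Hadamard gate, $W_1$ acts on $\mathsf{KB}$, and $W_2$ acts on $\mathsf{BA}$.

*Blindness.* The input $I_{\mathsf{KB}}/(4D)\otimes\sigma$ is unchanged by $W_1$. Every entry of $H^{\otimes2}$ has squared modulus $1/4$. The outcome $(c',\beta)$ on $\mathsf K$ and $\mathsf{BA}$ therefore has probability

$$\frac14\,\langle\beta|W_2\Big(\frac{I_{\mathsf B}}D\otimes\frac14\sum_cQ_c\sigma Q_c^\dagger\Big)W_2^\dagger|\beta\rangle .$$

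The average over $c$ replaces the first qubit of $\sigma$ by a maximally mixed qubit. This proves blindness for all $W_1,W_2$.

*Design property.* First take $W_1,W_2$ independent and Haar random. We may omit the final Hadamard gates, since a fixed unitary preserves Eq. (1). Replace $W_1,W_2$ by Gaussian matrices $G,G'$, with entry variances $1/(4D)$ and $1/(Dd_A)$. The circuit becomes

$$M_{(c,\beta),(\alpha,a)}=\sum_{l=1}^D\sum_{a'}G'_{\beta,(l,a')}\,(Q_c)_{a'a}\,G_{(c,l),\alpha},$$

where $\alpha$ labels a basis of $\mathsf{KB}$ and $a,a'$ label a basis of $\mathsf A$. Set

$$g_l(c,\alpha)=\sqrt{4D}\,G_{(c,l),\alpha},\qquad h_l(\beta,a')=\sqrt{Dd_A}\,G'_{\beta,(l,a')}.$$

Then $|M\rangle\!\rangle=d^{-1/2}\mathcal V\xi$, where $\mathcal V$ applies $Q_c^{\mathsf T}$ to the index $a'$, controlled on $c$, and reorders the indices. This map is unitary, so Eq. (C1) holds.

*Depth.* Now draw $W_1,W_2$ from the one-dimensional $t$-designs of Ref. [3, Corollary 1], with error $\varepsilon/8$. The comparison factors become

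$$(1-\varepsilon/8)^2\vartheta\ge1-\varepsilon,\qquad(1+\varepsilon/8)^2\vartheta^{-1}\le1+\varepsilon.$$

The middle factor of Eq. (C2) consists of two controlled Pauli gates across $O(\log D)$ sites. Swaps implement it in depth $O(\log(t/\varepsilon))$, which is within the claimed bound. For $t=3$, the designs of Ref. [3] can use uniformly random Clifford blocks. This proves part (a).

### 3. Hiding almost all classical bits

Write $\mathbb C^d=\mathbb C^{d/D}\otimes\mathbb C^D$, and let $\mathsf H$ be the Hadamard transform on the first factor. For independent Haar-random $u_x,v_y\in\mathrm U(D)$, define

$$U=\Big(\bigoplus_yv_y\Big)(\mathsf H\otimes I_D)\Big(\bigoplus_xu_x\Big).$$

Its $(y,x)$ block is $\mathsf H_{yx}v_yu_x$. On the input $|x\rangle\langle x|\otimes I_D/D$, every outcome $(y,i)$ has probability $|\mathsf H_{yx}|^2/D=1/d$.

After Gaussian replacement, the entries are

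$$M_{(y,i),(x,j)}=\frac{\mathsf H_{yx}}D\sum_lg_l(y,i)h_l(x,j)=\frac{(-1)^{x\cdot y}}{\sqrt d}\,\xi_{(y,i),(x,j)}.$$

Lemma 3 applies with a diagonal sign matrix $\mathcal V$. Equation (C1) proves part (b). ∎

## Appendix D: Proof of Theorem 2

By scaling, assume $\|X\|_1=2$. Write $X=\sigma_+-\sigma_-$, where $\sigma_\pm$ are states with orthogonal supports. Set

$$u=p_{\sigma_+},\qquad v=p_{\sigma_-},\qquad w=p_\rho,\qquad q=\|X\|_2^2=\|\sigma_+\|_2^2+\|\sigma_-\|_2^2.$$

### 1. Choice of the test function

The hypothesis of part (a) is $q\ge512\varepsilon/t^2$. Let $a$ be the least positive integer such that

$$y:=a^2q\ge8\varepsilon.$$

If $a\ge2$, minimality gives $y\le4(a-1)^2q<32\varepsilon<1/256$, and hence $a^2<t^2/16$. Since $t\ge3$, we have $4a-1\le t$ in all cases.

Define

$$h=\sum_{j=0}^{a-1}u^jv^{a-1-j},\qquad g=(u^a-v^a)h=(u-v)h^2.$$

Then $p_Xg=(u^a-v^a)^2$. We may assume that the Fisher information is finite, and Cauchy–Schwarz gives

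$$\big[\mathbb E_\nu(u^a-v^a)^2\big]^2\le F_{\mathcal E}(X;\rho)\;\mathbb E_\nu[wg^2].\tag{D1}$$

### 2. Lower bound on the signal

Independence and Lemma 2(i) give $\mathbb E_G(u^a-v^a)^2\ge y$. Also, $\mathbb E_G[u^av^a]$ equals $1$ if $a=1$. If $a\ge2$, it is at most $e^y<1.005$ by Lemma 2(ii).

Apply Lemma 1 separately to $u^{2a}+v^{2a}$ and to $2u^av^a$:

$$\begin{aligned}\mathbb E_\nu(u^a-v^a)^2&\ge c_{2a}\big[(1-\varepsilon)\mathbb E_G(u^a-v^a)^2-4\varepsilon\,\mathbb E_G[u^av^a]\big]\\&\ge c_{2a}\big[(1-\varepsilon)y-4.02\,\varepsilon\big]\ge0.49\,c_{2a}\,y.\end{aligned}\tag{D2}$$

### 3. Upper bound on the second moment

The polynomial $wg^2$ is the difference of $wh^2(u^{2a}+v^{2a})$ and $2wh^2u^av^a$. Both have nonnegative coefficients and degree $4a-1$. Lemma 1 gives $\mathbb E_\nu[wg^2]\le c_{4a-1}B$, where

$$B=\mathbb E_G[w(u-v)^2h^4]+\varepsilon\,\mathbb E_G[wh^2(u^a+v^a)^2].$$

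If $a=1$, then $h=1$. Cauchy–Schwarz and Eq. (B2) give $B\le7q+24\varepsilon\le10y$.

If $a\ge2$, let $m=\max(1,u,v)$, so that $h\le am^{a-1}$. Since $8a\sqrt q<1/2$, Lemma 2(ii) gives

$$\mathbb E_Gm^{8a}\le1+2e^{64y}<4.$$

By Hölder's inequality and Eq. (B2),

$$\mathbb E_G[w(u-v)^2m^{4a}]\le(4!)^{1/4}(8!\,q^4)^{1/4}\cdot2\le63q,\qquad\mathbb E_G[wm^{4a}]\le2\sqrt2<3.$$

Thus $B\le63a^4q+12\varepsilon a^2\le65a^2y$. In both cases,

$$\mathbb E_\nu[wg^2]\le65\,c_{4a-1}\,a^2y.\tag{D3}$$

Comparing the $4a-2$ factors on each side shows that $c_{4a-1}\le c_{2a}^2$. Equations (D1)–(D3) now give

$$F_{\mathcal E}(X;\rho)\ge\frac{(0.49\,y)^2}{65\,a^2y}\ge\frac q{300}.$$

This proves part (a).

### 4. Invisible directions

For part (b), we have $u=v$ almost surely under $\nu$. After exchanging $\sigma_+$ and $\sigma_-$ if necessary, let $\phi$ be a unit eigenvector of $\sigma_+$ with eigenvalue $\lambda=\|X\|_\infty$. Set

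$$x=p_{|\phi\rangle\langle\phi|},\quad j=\lceil t/2\rceil,\quad k=\lfloor t/2\rfloor,\quad\Lambda=\frac{1+\varepsilon}{1-\varepsilon},\quad M_i=\mathbb E_Gu^i.$$

Under $\mathbb E_G$, the variable $x$ is a unit exponential independent of $v$. Apply Lemma 1 to the identities $\mathbb E_\nu[x^ju^k]=\mathbb E_\nu[x^jv^k]$ and $\mathbb E_\nu v^k=\mathbb E_\nu u^k$. This gives

$$\mathbb E_G[x^ju^k]\le\Lambda\,j!\,\mathbb E_Gv^k\le\Lambda^2j!\,M_k.$$

Weighting a unit exponential by $x^j/j!$ has the effect of adding an independent sum $S_j$ of $j$ unit exponentials. Hence

$$\mathbb E_G[x^ju^k]=j!\,\mathbb E(u+\lambda S_j)^k\ge j!\,(M_k+jk\lambda M_{k-1}).$$

Combining these bounds with Lemma 2(iii),

$$jk\lambda\le(\Lambda^2-1)(1+k\lambda)\le4.01\,\varepsilon(1+k\lambda).$$

Since $\varepsilon\le10^{-4}$, this implies $jk\lambda\le4.02\,\varepsilon$. Finally, $jk\ge2t^2/9$, so $\lambda\le20/R=10\|X\|_1/R$. ∎

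## Appendix E: Proofs of Theorem 3 and Proposition 1

We first compare the Fisher information of single records. We then replace Haar records by design records one at a time.

### 1. Fisher information of a Haar record

**Lemma 4.** *Let $\rho$ be a state, and let $X\ne0$ be traceless and Hermitian with $-\rho\preceq X\preceq\rho$. For every $L>0$,*

$$F_{\rm H}(X;\rho)\le2\|X\|_2^2\ln(1+L)+\frac2{L^2},\qquad F_{\rm H}(X;\rho)\le\frac{16}{r_{\rm eff}(X)}.$$

*Proof.* The ratio $p_X^2/p_\rho$ is homogeneous of degree one in $zz^\dagger$. Therefore

$$F_{\rm H}=\mathbb E_G\frac{p_X^2}{p_\rho}=\int_0^\infty\varphi(\theta)\,d\theta,\qquad\varphi(\theta)=\mathbb E_G[p_X^2e^{-\theta p_\rho}].$$

Let $y_i$ be the eigenvalues of $\theta\rho$, and put

$$\Sigma=(I+\theta\rho)^{-1},\qquad P=\prod_i(1+y_i),\qquad S=\sum_i\frac{y_i}{1+y_i}.$$

Gaussian integration gives $\varphi=P^{-1}[(\operatorname{Tr}\Sigma X)^2+\operatorname{Tr}(\Sigma X\Sigma X)]$. The second term in brackets is at most $\|X\|_2^2$. Since $X$ is traceless, the first is at most $\|I-\Sigma\|_2^2\|X\|_2^2\le S\|X\|_2^2$. Thus

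$$\varphi(\theta)\le\|X\|_2^2\,\frac{1+S}P.\tag{E1}$$

Let $e_2=\sum_{i<j}y_iy_j$. From $\theta=\sum_iy_i$ we get $(1+\theta)S\le\theta+2e_2$. As $P\ge1+\theta+e_2$, it follows that

$$\frac{1+S}P\le\frac2{1+\theta}.$$

Integration over $[0,L]$ contributes at most $2\|X\|_2^2\ln(1+L)$. Because $|p_X|\le p_\rho$, the remaining integral is at most

$$\mathbb E_G[p_\rho e^{-Lp_\rho}]=\frac S{LP}\Big|_{\theta=L}\le\frac2{L^2}.$$

This proves the first bound.

The hypothesis also gives $F_{\rm H}\le1$ and $\|X\|_1\le1$. For the second bound, we may therefore assume $r_{\rm eff}(X)\ge16$. Monotonicity of ordered eigenvalues, applied to $X\preceq\rho$, gives

$$\alpha:=1-\|\rho\|_\infty\ge\tfrac12\|X\|_1-\|X\|_\infty\ge\tfrac14\|X\|_1.$$

Now $P\ge1+e_2\ge1+\alpha\theta^2/2$ and $S\le\ln P$. The function $(1+\ln P)/P$ decreases for $P\ge1$, so Eq. (E1) yields

$$F_{\rm H}\le\|X\|_2^2\sqrt{\frac2\alpha}\int_0^\infty\frac{1+\ln(1+s^2)}{1+s^2}\,ds\le\frac{11\|X\|_2^2}{\|X\|_1^{1/2}}\le\frac{16}{r_{\rm eff}(X)}.$$

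Here the integral equals $\pi/2+\pi\ln2$. ∎

When $r_{\rm eff}(X)\le R/128$, combine the first bound with Theorem 2(a). Otherwise, use the second bound. For all traceless $X$ with $-\rho\preceq X\preceq\rho$, we obtain

$$F_{\rm H}(X;\rho)\le\Gamma F_{\mathcal E}(X;\rho)+\delta_0,\qquad\Gamma=600\ln(1+L),\quad\delta_0=\frac2{L^2}+\frac{2048}R.\tag{E2}$$

### 2. Replacing one record

Fix a finitely supported prior on states and a function $f(\rho)\in[0,1]$. For data $Y$, the least mean squared error in estimating $f$ is $\Psi(Y)=\mathbb E\operatorname{Var}(f\mid Y)$. Given $Y$, define

$$\bar\rho=\mathbb E[\rho\mid Y],\qquad\bar f=\mathbb E[f\mid Y],\qquad X=\mathbb E[(f-\bar f)\rho\mid Y].$$

Then $X$ is traceless and $-\bar\rho\preceq X\preceq\bar\rho$.

A fresh record has conditional density $p_{\bar\rho}$. By Bayes' rule, it changes the posterior mean of $f$ by $p_X/p_{\bar\rho}$. By the law of total variance, adding a design record decreases $\Psi$ by exactly $\mathbb E_YF_{\mathcal E}(X;\bar\rho)$.

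Assume $L\ge1$. Define a *thinned record* to be a Haar record with probability $1/\Gamma$, and a blank symbol otherwise. Adding one decreases $\Psi$ by $\Gamma^{-1}\mathbb E_YF_{\rm H}(X;\bar\rho)$. By Eq. (E2), replacing a thinned record by a design record increases $\Psi$ by at most $\delta_0/\Gamma$. This holds with $Y$ equal to all the other records, whatever their types. Therefore

$$\Psi(T\text{ design records})\le\Psi(T\text{ thinned records})+\frac{T\delta_0}\Gamma.\tag{E3}$$

### 3. Completing the simulation

Choose

$$k=\lceil32/\eta\rceil,\qquad L=kN,\qquad T=\lceil2\Gamma L\rceil\le3\Gamma L.$$

Take $c=10^{-7}$. Since $k\le33/\eta$, the hypothesis implies $N\le R/(6144k^2)$.

For a subset $S$ of the output set, let $f(\rho)=\mu_\rho(S)$. By Chebyshev's inequality, $T$ thinned records contain at least $L$ Haar records except with probability $2/L$. When they do, run the algorithm $k$ times and report the fraction of outputs in $S$. Otherwise report $1/2$. The mean squared error is at most $1/(4k)+1/(2L)\le1/k$. Equation (E3) gives

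$$\Psi(T\text{ design records})\le\frac1k+\frac6L+\frac{6144L}R\le\frac8k.$$

Let $\hat\mu$ be the posterior mean of $\mu_\rho$ given the design records. We have shown that $\mathbb E(\hat\mu(S)-\mu_\rho(S))^2\le8/k$ for every $S$. For a vector $x$ whose entries sum to zero, a uniformly random subset satisfies $\mathbb E_S(\sum_{i\in S}x_i)^2=\|x\|_2^2/4$. Averaging over $S$ therefore gives

$$\mathbb E\|\hat\mu-\mu_\rho\|_2^2\le32/k\le\eta.$$

It remains to remove the prior. Estimators with values in the probability simplex form a weakly compact convex subset of vector-valued $L^2(\nu^{\otimes T})$. The risk is convex in the estimator. It is also norm continuous, since $p_\rho\le d$, and hence weakly lower semicontinuous. It is affine in the prior. Fact 2 supplies one estimator with risk at most $\eta$ for every state. This proves Theorem 3. ∎

For classification, the correct label has probability at least $2/3$ and every other label has probability at most $1/3$. A wrong maximizer of $\hat\mu$ forces $\|\hat\mu-\mu_\rho\|_2^2\ge1/18$. For $\eta=1/54$, Markov's inequality bounds the probability of this event by $1/3$.

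### 4. Proof of Proposition 1

(a) In Theorem 1(a), take $\sigma$ to be the pure state $|00\cdots0\rangle$ or $|10\cdots0\rangle$. The two inputs have identical record distributions. Let $\Pi_0,\Pi_1$ be their support projectors. The observable $O=\Pi_0-\Pi_1$ has expectations $\pm1$ and $\|O\|_2^2=8D$. Its Haar shadow estimator has variance at most $3\|O\|_2^2<192R$ [2]. By Chebyshev's inequality, the sign of the mean of $\lceil576R\rceil$ estimates is correct with probability at least $2/3$.

(b) Carathéodory's theorem gives an exact $t$-design $\mathcal E$ with finite support. Choose a unit vector $\phi$ that is orthogonal to none of its measurement vectors. Consider

$$\rho_0=|\phi\rangle\langle\phi|,\qquad\rho_s=(1-s)\rho_0+sI/d.$$

Their densities are $x=p_{\rho_0}$ and $x+s(1-x)$.

Under the Haar reference measure, $x$ has density $(1-1/d)(1-x/d)^{d-2}$, which is at least $1/4$ on $[0,1/2]$. By Eq. (B4),

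$$\mathrm{Hel}^2\ge\frac{s^2}{64}\int_0^{1/2}\frac{dx}{2x+s}=\Omega(s^2\log(1/s)).$$

Thus $N=\Theta(s^{-2}/\log(1/s))$ Haar records suffice as $s\to0$.

Under $\mathcal E$, the variable $x$ is bounded away from zero. The chi-square divergence of one record is therefore $O_{\mathcal E}(s^2)$, and that of $T$ records is at most $e^{O_{\mathcal E}(Ts^2)}-1$. A successful test requires $T=\Omega_{\mathcal E}(s^{-2})=\Omega_{\mathcal E}(N\log N)$. ∎

## Appendix F: State-learning applications

### 1. Observable estimation

*Proof of Corollary 1(a).* The quantity $k\Delta_k(O)$ is nondecreasing for $k\le d/2$.

Suppose that $\rho\ne\sigma$ and $p_\rho=p_\sigma$. Write $\rho-\sigma=\alpha(\sigma_+-\sigma_-)$, with orthogonal states $\sigma_\pm$ and $0<\alpha\le1$. Theorem 2(b) gives $\|\sigma_\pm\|_\infty\le20/R\le1/k$, where $k=\lfloor R/20\rfloor$. Using $R\ge9\times10^4$, we get

$$\operatorname{Tr}[O(\rho-\sigma)]\le\Delta_k(O)\le\frac{\lceil R\rceil}k\Delta_{\lceil R\rceil}(O)\le21\,\Delta_{\lceil R\rceil}(O).$$

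For the lower bound, multiply the design of Theorem 1(b) on the right by a fixed unitary. Choose it so that two of the hidden states are supported on the top $D$ and the bottom $D$ eigenvectors of $O$. Then

$$2\beta_{\mathcal E}(O)\ge\Delta_D(O)\ge\tfrac18\Delta_{\lceil R\rceil}(O).\qquad∎$$

*Proof of Corollary 1(b).* We may assume $O=O_0$. Since $d\le R/128$, Eq. (4) holds for every traceless Hermitian $X$.

Fix $\omega=(\rho+I/d)/2$ for a state $\rho$, so that $p_\omega\ge1/2$. The Fisher form at $\omega$ is positive definite on traceless Hermitian matrices. There is therefore such a matrix $Z$ with

$$\mathbb E_\nu[p_Zp_X/p_\omega]=\operatorname{Tr}(OX)\quad\text{for all traceless Hermitian }X.$$

Taking $X=Z$ and using Eq. (4) gives $F_{\mathcal E}(Z;\omega)\le300\|O\|_2^2$.

The estimator $g_\omega=\operatorname{Tr}(O\omega)+p_Z/p_\omega$ is unbiased for every state, by linearity and $\mathbb E_\nu p_Z=0$. It satisfies $\mathbb E_\nu[p_\omega g_\omega^2]\le301\|O\|_2^2$. In particular, it belongs to the weakly compact convex set of unbiased estimators with $\mathbb E_\nu g^2\le602\|O\|_2^2$.

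Apply Fact 2 to $\mathbb E_\nu[p_\omega g^2]$ on this set. We obtain one unbiased $g$ with $\mathbb E_\nu[p_\omega g^2]\le301\|O\|_2^2$ for all such $\omega$. The claim follows from $p_\rho\le2p_\omega$. ∎

### 2. Tomography

*Proof of Corollary 2.* Put $\zeta=\epsilon/(5\sqrt{2r})$. Let $\mathcal N$ be a maximal $\zeta$-separated set of promised states in the Frobenius norm. For $\sigma\in\mathcal N$, define the convex set of states

$$\mathcal C_\sigma=\{\omega:\|\omega-\sigma\|_2\le\zeta,\ \|\omega-\sigma\|_1\le\sqrt{2r}\,\zeta\}.$$

The true state lies in $\mathcal C_{\sigma_0}$ for some $\sigma_0\in\mathcal N$.

Let $\sigma,\sigma'\in\mathcal N$ be at distance $\ell\ge4\zeta$. For $\omega\in\mathcal C_\sigma$ and $\omega'\in\mathcal C_{\sigma'}$, the difference $X=\omega-\omega'$ satisfies

$$\|X\|_2\ge\ell/2,\qquad\|X\|_1\le\tfrac32\sqrt{2r}\,\ell.$$

Thus $r_{\rm eff}(X)\le18r\le R/128$. Equations (B4) and (4) give

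$$\mathrm{Hel}^2(p_\omega,p_{\omega'})\ge\tfrac18F_{\mathcal E}\big(X;\tfrac{\omega+\omega'}2\big)\ge\frac{\ell^2}{9600}.$$

For every such pair, run the test of Fact 3 on the same $T$ records. Output a point of $\mathcal N$ that wins all its tests, or an arbitrary point if there is none.

Consider the net points within distance $(j+1)\zeta$ of $\sigma_0$ that lie in one given subspace. Subtracting one of them from all of them gives $\zeta$-separated $d'\times d'$ matrices of rank at most $2r$ and norm at most $2(j+1)\zeta$. For $j\ge4$, Fact 4 bounds their number by $j^{Cd'r}$. Hence $\sigma_0$ loses some test with probability at most

$$M\sum_{j\ge4}j^{Cd'r}e^{-Tj^2\zeta^2/9600}.$$

This is at most $\delta$ once $T\zeta^2\ge C'[d'r+\log(M/\delta)]$, for a sufficiently large constant $C'$.

If $\sigma_0$ wins all its tests, the output $\hat\rho$ is within $4\zeta$ of $\sigma_0$. Then $\|\hat\rho-\rho\|_1\le5\sqrt{2r}\,\zeta=\epsilon$. ∎

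### 3. Metrology

*Proof of Corollary 3.* For a real vector $a$, put $X=\sum_ia_i\partial_i\rho_\theta$. The compression of $X$ to the kernel of $\rho_\theta$ vanishes. Hence $\operatorname{rank}X\le2r$, and $p_X=0$ wherever $p_{\rho_\theta}=0$. Theorem 2(a) gives

$$a^{\mathsf T}I_{\rm C}a=F_{\mathcal E}(X;\rho_\theta)\ge\|X\|_2^2/300.$$

Every nonzero eigenvalue $\lambda_i$ of $\rho_\theta$ is at least $1/(r\kappa)$. In an eigenbasis,

$$a^{\mathsf T}I_{\rm Q}a=\sum_{\lambda_i+\lambda_j>0}\frac{2|X_{ij}|^2}{\lambda_i+\lambda_j}\le2r\kappa\|X\|_2^2.$$

The two bounds prove the claim. ∎

### 4. The failures in Table I

The first row is Proposition 1(a). For the other rows, use the design of Theorem 1(a) and the states

$$\rho_\phi=\frac{I_{4D}}{4D}\otimes|\phi\rangle\langle\phi|\otimes|0\cdots0\rangle\langle0\cdots0|,$$

where $\phi$ is a single-qubit state. They have rank $4D<32R$ and all give the same record distribution. This rules out their tomography and any unbiased estimator of a nonidentity Pauli operator on the hidden qubit.

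For $\phi\in\{|0\rangle,|1\rangle,|+\rangle\}$, the stabilizer nullity is $\log_2(4D)$. Neither the state nor its Pauli symmetry group can then be identified.

Finally, $\phi=\cos\theta\,|0\rangle+\sin\theta\,|1\rangle$ gives a model with $\kappa=1$, $I_{\rm Q}=4$, and $I_{\rm C}=0$.
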